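# The Price of Separation in Secure Source-Channel Wiretapping with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is sent over a wiretap channel, and both the legitimate receiver (Bob) and the eavesdropper (Eve) have side information. Villard, Piantanida and Shamai gave a two-layer digital scheme for this problem, and showed by an example that uncoded transmission can beat it. This paper determines how large such a gain can be, for memoryless sources and channels on finite alphabets. First, their digital region is shown to be the exact region of separated codes. These are defined as codes whose source and channel encoders are linked by a sublinear number of messages, each randomly relabelled and recovered by Bob. Second, no joint code gains more than one quarter of the Wyner–Ziv rate in equivocation. Third, separation at most doubles Eve's total information. If the reconstruction is lossless or Eve's channel is degraded, this factor drops to 4/3, and doubling the bandwidth cancels the loss. In general, no fixed bandwidth factor cancels it. All these constants are the best possible.

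## I. Introduction

Suppose that a sensor (Alice) must describe her measurements to a second sensor (Bob) over a noisy channel, within a given distortion. A third sensor (Eve) overhears the transmission, and both Bob and Eve hold correlated measurements of their own. Eve thus has two observations, and she learns less when they overlap. A joint source-channel code can arrange this overlap symbol by symbol. In most systems, however, compression and channel coding are designed apart and exchange only messages. It is natural to ask how much secrecy this architecture gives up.

The setting combines the wiretap channel of Wyner [3] and Csiszár and Körner [4] with source coding with side information [5], whose secure version was solved by Villard and Piantanida [6]. Merhav [7] proved that separation is optimal when both of Eve's observations are degraded. Villard, Piantanida and Shamai [1], [2] treated the general case. They gave an outer bound and a digital inner bound, the latter based on "operational" separation in the sense of Tuncel [8]. They proved the inner bound optimal when Bob has less noisy side information or Eve has a less noisy channel. They also found a binary example in which it yields equivocation 0.056, while uncoded transmission yields 0.258. A hybrid scheme for matched bandwidth is given in [2], and is optimal in a Gaussian case. Hierarchical and multimodal variants have been studied recently [9], [10]. Without secrecy constraints, separation is known to be approximately optimal in several networks [11], [12]. To our knowledge, the worst-case loss of the digital scheme of [1] has not been determined, nor has it been decided whether a better separated scheme exists.

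This paper settles both questions for finite alphabets. We give an operational definition of separation and prove that the inner bound of [1] is exactly what separation achieves. We then find the worst-case price of separation in three senses. In the table, $R(D)$ is the Wyner–Ziv rate, and every entry is sharp.

| | Arbitrary system | Lossless, or degraded channel |
|---|---|---|
| Equivocation lost | $R(D)/4$ | $R(D)/4$ |
| Factor on Eve's total information | $2$ | $4/3$ |
| Bandwidth factor that cancels the loss | none | $2$ |

Section II states the general results, and Section III treats the lossless and degraded cases. The general results are proved in Sections IV and V. Section VI gives the extremal examples and a discussion.

### Notations

Logarithms are in base 2. We write $[x]_+=\max(0,x)$, $[N]=\{1,\dots,N\}$, $A_i^j=(A_i,\dots,A_j)$ and $A^j=A_1^j$. A Markov chain is written $U-V-A$. All random variables take finitely many values.

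## II. Problem Definition and Main Results

### A. Problem Definition

Alice, Bob and Eve observe $A^n$, $B^n$ and $E^n$, drawn i.i.d. from $P_{ABE}$. A memoryless channel $P_{YZ|X}$ leads from Alice to Bob ($Y$) and Eve ($Z$). The distortion measure $d:\mathcal A\times\mathcal A\to[0,\infty)$ is extended to blocks by averaging.

**Definition 1** ([1]). An $(n,m)$-code consists of a stochastic encoder $A^n\mapsto X^m$ and a decoder $(Y^m,B^n)\mapsto\hat A^n$. The region $\mathcal R^*$ is the set of $(k,D,\Delta)\in\mathbb R_+^3$ for which some sequence of codes satisfies

$$\limsup \frac mn\le k,\qquad \limsup \mathbb E\,d(A^n,\hat A^n)\le D,\qquad \liminf\frac1nH(A^n|E^nZ^m)\ge\Delta. \tag{1}$$

Let $\mathcal R_{\rm dig}$ be the set of $(k,D,\Delta)\in\mathbb R_+^3$ for which there exist chains $U-V-A-(B,E)$ and $Q-T-X-(Y,Z)$, and a function $\hat A$, such that

$$
\begin{gathered}
I(U;A|B)\le kI(Q;Y),\qquad I(V;A|B)\le kI(T;Y),\qquad \mathbb E\,d(A,\hat A(V,B))\le D,\\
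\Delta\le H(A|UE)-\Big[I(V;A|UB)-k\big(I(T;Y|Q)-I(T;Z|Q)\big)\Big]_+ .
\end{gathered}\tag{2}
$$

By [1, Theorem 1], $\mathcal R_{\rm dig}\subseteq\mathcal R^*$.

A converse for separation needs a definition of separation. Ours lets the source encoder produce many messages, which the channel encoder may protect unequally. The channel encoder must not rely on what the value of a message means.

**Definition 2.** A *separated code with $L$ pipes* consists of:

- a stochastic source encoder $A^n\mapsto M=(M_1,\dots,M_L)$, with $M_l\in[N_l]$;
- independent uniform random permutations $\Pi_l$ of $[N_l]$, revealed to Bob and Eve, which produce $W_l=\Pi_l(M_l)$;
- a stochastic channel encoder $W=(W_1,\dots,W_L)\mapsto X^m$;
- decoders $(Y^m,B^n,\Pi)\mapsto\hat M$ and $(\hat M,B^n)\mapsto\hat A^n$.

Neither encoder depends on $\Pi=(\Pi_1,\dots,\Pi_L)$. The region $\mathcal R_{\rm sep}$ is defined by (1), with equivocation $H(A^n|E^nZ^m\Pi)$, using sequences of separated codes with $n\to\infty$, $L=o(n)$, $\sum_l\log N_l=O(n)$ and $\Pr\{\hat M\ne M\}\to0$.

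Let $C=\max_{P_X}I(X;Y)$. Let $R(D)$ be the Wyner–Ziv function, that is, the least $I(V;A|B)$ compatible with the distortion constraint in (2). Call $(k,D)$ *feasible* if $R(D)\le kC$. For such a pair, let $\Delta^*(k,D)$ and $\Delta_{\rm dig}(k,D)$ be the largest equivocations in $\mathcal R^*$ and $\mathcal R_{\rm dig}$. The corresponding values of Eve's *total information* $\frac1nI(A^n;E^nZ^m)$ are

$$\Gamma^*=H(A)-\Delta^*,\qquad \Gamma_{\rm dig}=H(A)-\Delta_{\rm dig}.$$

### B. Main Results

The first theorem identifies what separation achieves. It is proved in Section IV.

**Theorem 1 (Separated Codes).** *$\mathcal R_{\rm sep}=\mathcal R_{\rm dig}$, and two pipes suffice.*

Thus additional layers do not improve on (2), and neither does using Bob's side information in the channel decoder. The condition $L=o(n)$ cannot be relaxed (Remark 2).

The second theorem compares separation with arbitrary codes. It is proved in Section V.

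**Theorem 2 (Price of Separation).** *For every feasible $(k,D)$ and every $c\ge1$,*

$$\Delta_{\rm dig}(ck,D)\ \ge\ \Delta^*(k,D)-\frac{R(D)}{4c},\tag{3}$$

$$\Gamma_{\rm dig}(k,D)\ \le\ 2\,\Gamma^*(k,D).\tag{4}$$

*The constant $1/(4c)$ is the best possible for each $c$, and so is the constant $2$.*

With $c=1$, this gives a single-letter estimate valid for all sources, channels and distortion measures in the model:

$$\Delta_{\rm dig}(k,D)\le\Delta^*(k,D)\le\Delta_{\rm dig}(k,D)+\tfrac14R(D).$$

### C. Source Points and Channel Points

The proofs treat the source and channel halves of (2) separately. Let $\mathcal S(D)$ be the set of triples $(x,p,\lambda)$ for which some $U-V-A-(B,E)$ and $\hat A$ give distortion at most $D$ and

$$I(U;A|B)\le x,\qquad I(V;A|B)\le x+p,$$

$$I(U;A|E)\le\lambda,\qquad I(U;A|E)+I(V;A|UB)\le\lambda+p .$$

The coordinates are a common rate, a private rate, and the leakage caused by the common layer. Let $\mathcal C(k)$ be the set of triples $(q,s,t)$ for which some $Q-T-X-(Y,Z)$ gives

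$$q\le kI(Q;Y),\qquad s\le k\big(I(T;Y|Q)-I(T;Z|Q)\big),\qquad t\le kI(T;Y).$$

These are a common rate, a secret rate and a total rate. Finally, put $\Lambda(k,D)=H(A|E)-\Delta_{\rm dig}(k,D)$.

**Lemma 1.**

*(a) The sets $\mathcal S(D)$ and $\mathcal C(k)$ are convex, increase with $D$ and $k$, and have closed graphs. The region $\mathcal R_{\rm dig}$ is closed.*

*(b) If $(x,p,\lambda)\in\mathcal S(D)$ and $(q,s,t)\in\mathcal C(k)$ satisfy $x\le q$ and $x+p\le t$, then $(k,D)$ is feasible and*

$$\Lambda(k,D)\le\lambda+[p-s]_+ .$$

*(c) Let $V-A^n-(B^n,E^n)$, let $U$ be a function of $V$, and let some function of $(V,B^n)$ achieve distortion at most $D$. Then*

$$\tfrac1n\big(I(U;A^n|B^n),\ I(V;A^n|UB^n),\ I(U;A^n|E^n)\big)\in\mathcal S(D).$$

*Let $T-X^m-(Y^m,Z^m)$, and let $Q$ be a function of $T$. Then*

$$\tfrac1n\big(I(Q;Y^m),\ I(T;Y^m|Q)-I(T;Z^m|Q),\ I(T;Y^m)\big)\in\mathcal C(m/n).$$

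We refer to an application of (b) as *pairing* two points.

*Proof.* (a) Convexity follows by time sharing. Since $\mathcal C(k)$ contains $0$ and scales with $k$, it increases with $k$. Apply the support lemma [13, Appendix C] first to $U$, and then to $V$ for each value of $U$. This bounds the alphabets while preserving every quantity involved. The same holds for $Q$ and $T$, and closedness follows by compactness.

(b) Insert the variables of the two points into (2). Then use $H(A|UE)=H(A|E)-I(U;A|E)$ and $\lambda+[p-s]_+=\max(\lambda,\lambda+p-s)$.

(c) This is the single-letterization of [1], [4], [6]. Put

$$U_i=(U,B_{i+1}^n,E^{i-1}),\qquad V_i=(V,A^{i-1},B^{i-1},B_{i+1}^n,E^{i-1}),$$

so that $U_i-V_i-A_i-(B_i,E_i)$. The $i$th reconstruction symbol is a function of $(V_i,B_i)$. The chain rule and independence across time give

$$I(V;A^n|B^n)=\sum_iI(V_i;A_i|B_i),\qquad I(U;A^n|B^n)\ge\sum_iI(U_i;A_i|B_i).$$

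The inequality is the same identity written for $U$, with $(A^{i-1},B^{i-1})$ then discarded. The Csiszár sum identity gives

$$I(U;A^n|B^n)-I(U;A^n|E^n)=I(U;E^n)-I(U;B^n)=\sum_i\big(I(U_i;A_i|B_i)-I(U_i;A_i|E_i)\big).$$

After a uniform time index is appended to the auxiliary variables, these three relations yield the four inequalities that define $\mathcal S(D)$.

For the channel, put $Q_j=(Q,Y^{j-1},Z_{j+1}^m)$ and $T_j=(T,Q_j)$. Then $I(Q;Y^m)\le\sum_jI(Q_j;Y_j)$ and $I(T;Y^m)\le\sum_jI(T_j;Y_j)$. The sum identity gives

$$I(T;Y^m|Q)-I(T;Z^m|Q)=\sum_j\big(I(T_j;Y_j|Q_j)-I(T_j;Z_j|Q_j)\big).$$

Appending a time index again concludes the proof. ∎

The next lemma extracts digital components from an arbitrary joint code. The channel outputs serve as source descriptions, and the side informations serve as channel layers.

**Lemma 2.** *Let $(k,D)$ be feasible. There exist $r,y,z,\ell\ge0$ with*

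$$\ell\le H(A|E)-\Delta^*(k,D),\qquad R(D)\le r\le\min\{H(A|B),kC\},\tag{5}$$

$$r-y\le I(A;E),\qquad z\le I(A;E)+\ell\le\Gamma^*(k,D),\tag{6}$$

*such that $\mathcal S(D)$ contains*

$$\mathbf a_0=(0,r,0),\qquad \mathbf a_Y=(r,0,y),$$

*and $\mathcal C(k)$ contains*

$$\mathbf b_A=(r,0,r),\qquad \mathbf b_B=(0,\ r-z,\ r),\qquad \mathbf b_E=([r-y]_+,\ y-\ell,\ r).$$

*Suppose moreover that*

**(H)** *$d$ is the Hamming distortion and $D=0$, or $P_{Z|X}$ is a degraded version of $P_{Y|X}$.*

*Then $z\le r$, and $\mathcal S(D)$ also contains $\mathbf a_Z=(z,\ r-z,\ \ell)$.*

*Proof.* Take codes achieving $(k,D,\Delta^*)$. Along a subsequence, let $r,y,z,\ell$ be the respective limits of

$$\tfrac1nI(A^n;Y^m|B^n),\quad \tfrac1nI(A^n;Y^m|E^n),\quad \tfrac1nI(A^n;Z^m|B^n),\quad \tfrac1nI(A^n;Z^m|E^n).$$

Apply Lemma 1(c) and pass to the limit. The choice $V=Y^m$, with $U$ constant or $U=Y^m$, gives $\mathbf a_0$ and $\mathbf a_Y$. The choices $Q=A^n,B^n,E^n$, with $T=(A^n,Q)$, give the three channel points. Here we use

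$$I(A^n;Y^m)\ge I(A^n;Y^m|B^n),\qquad I(E^n;Y^m)=I(A^n;Y^m)-I(A^n;Y^m|E^n).$$

The bounds (5) follow from the definitions and from the points $\mathbf a_0$ and $\mathbf b_A$. For (6), note that

$$I(A^n;Y^m|B^n)-I(A^n;Y^m|E^n)\le I(E^n;Y^m)\le nI(A;E),$$

$$I(A^n;Z^m|B^n)\le I(A^n;Z^m)\le I(A^n;E^nZ^m).$$

Under (H), we have $\frac1nI(A^n;Z^m|B^nY^m)\to0$. In the lossless case this is Fano's inequality. In the degraded case we may assume $X-Y-Z$, because the problem depends only on the two marginal channels. Hence $U=Z^m$ and $V=(Y^m,Z^m)$ give $\mathbf a_Z$, and $z\le r$. ∎

**Remark 1.** The choices $(U,Q)=(Z^m,B^n)$ and $(U,Q)=(Y^m,E^n)$ underlie the two converse proofs of [1]. The new step is to retain the common rate $I(Q;Y^m)$ and to recombine the points into a digital scheme.

## III. Special Cases of Interest

Under (H), the additional point $\mathbf a_Z$ lowers the price of separation.

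**Theorem 3.** *Let $(k,D)$ be feasible and assume (H). Then*

$$\Gamma_{\rm dig}(k,D)\le\tfrac43\,\Gamma^*(k,D),\tag{7}$$

*and, for $1\le c\le2$,*

$$\Delta_{\rm dig}(ck,D)\ge\Delta^*(k,D)-\frac{(2-c)^2}{4}\min\{H(A|B),kC\}.\tag{8}$$

*In particular, $\Delta_{\rm dig}(2k,D)\ge\Delta^*(k,D)$. The constants $4/3$ and $(2-c)^2/4$ are the best possible, even for lossless transmission over degraded channels.*

*Proof of (7).* Put $w=r-y$ and $\gamma=w+\ell$, so that $\mathbf b_E=([w]_+,r-\gamma,r)$. Since $\Gamma_{\rm dig}=I(A;E)+\Lambda$, by (6) it suffices to prove

$$\Lambda(k,D)\le\ell+[\gamma]_+/3 .$$

If $w\le0$, pairing $\mathbf a_0$ with $\mathbf b_E$ gives $\Lambda\le[\gamma]_+\le\ell$. So let $w>0$. Pairing $\mathbf a_0$ with $\mathbf b_B$ gives $\Lambda\le z$, and we may therefore assume

$$z>\ell+\gamma/3.\tag{9}$$

For $a,b\ge0$ with $a+b=\gamma$, we have

$$\frac{ab}{b+\gamma/3}\le\frac\gamma3,\tag{10}$$

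because $(a+4b)(a+b)-9ab=(a-2b)^2$.

If $z\ge w$, pair $\mathbf b_E$ with

$$\tfrac wz\,\mathbf a_Z+\big(1-\tfrac wz\big)\mathbf a_0=\big(w,\ r-w,\ w\ell/z\big).$$

This gives $\Lambda\le\ell+w\ell/z$, and (9) and (10) give $w\ell/z\le\gamma/3$.

If $z<w$, put $v=\gamma-z>0$ and pair $\mathbf a_Z$ with

$$\tfrac zw\,\mathbf b_E+\big(1-\tfrac zw\big)\mathbf b_B=\big(z,\ r-z-zv/w,\ r\big).$$

This gives $\Lambda\le\ell+zv/w$. Inequality (9) is equivalent to $w>v+\gamma/3$, so (10) gives $zv/w\le\gamma/3$. ∎

*Proof of (8).* If $r=0$, then $\Lambda=0$. Otherwise put $\theta=z/r\in[0,1]$, and pair $\mathbf a_Z$ with

$$\theta\,\mathbf b_A+(c-\theta)\,\mathbf b_B=\big(z,\ (c-\theta)(r-z),\ cr\big)\in\mathcal C(ck).$$

This gives

$$\Lambda(ck,D)-\ell\le r(1-\theta)[1-c+\theta]_+\le r(2-c)^2/4,$$

and (5) concludes. ∎

Sharpness is shown in Proposition 1.

## IV. Proof of Theorem 1 (Separated Codes)

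### Achievability

We check that the scheme of [1], [2] tolerates the relabelling. Fix variables satisfying (2). Put

$$p=I(V;A|UB),\qquad s=k\big(I(T;Y|Q)-I(T;Z|Q)\big),\qquad p_0=\min\{p,\ kI(T;Y|Q)\}.$$

We may assume $s\ge0$, since otherwise $Q$ can be replaced by $T$. We use the two component codes of [2, Section IV], which go back to [6] and [4]. All rates hold up to $o(1)$.

- A source code achieves distortion $D$ with two indices, of rates $I(U;A|B)$ and $p$. Its first index has information rate at most $I(U;A|E)$ about $A^n$ given $E^n$.
- A channel code reliably conveys to Bob independent uniform messages $W_1$ and $W_2$, of rates at most $kI(Q;Y)$ and $p_0$, with $\frac1nI(W_2;Z^m|W_1)\le[p_0-s]_+$.

The $o(n)$ excess bits are sent in $o(n)$ further channel uses. (If $C=0$, then $I(V;A|B)=0$, so Bob can generate $V$ himself and nothing is sent.)

Let $M_2$ consist of $np_0$ bits of the second index, and let $M_1$ contain everything else. By (2), the rate of $M_1$ is at most $kI(Q;Y)$. The relabelled messages are independent and uniform, so Bob recovers them. Moreover,

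$$
\begin{aligned}
I(A^n;Z^m|E^n\Pi)&\le I(A^n;M_1|E^n)+H(Z^m|W_1)-H(Z^m|W_1W_2)\\
&\le n\big(I(U;A|E)+(p-p_0)+[p_0-s]_+\big)+o(n).
\end{aligned}
$$

Since $s\le kI(T;Y|Q)$, we have $(p-p_0)+[p_0-s]_+=[p-s]_+$. Hence $\mathcal R_{\rm dig}\subseteq\mathcal R_{\rm sep}$.

### Converse: Reductions

We may assume that all entries of $P_{E|A}$ and $P_{Z|X}$ are at least $2^{-\kappa}$, for some finite $\kappa$. Indeed, replace each of Eve's symbols by a uniform one with probability $\delta$, obtaining $E'$ and $Z'$. This can only increase the equivocation of a code. It changes the last bound in (2) by at most $H(E|E')+kH(Z|Z')$, which tends to zero with $\delta$, uniformly in $P_X$. Since $\mathcal R_{\rm dig}$ is closed, the general case follows.

Fix separated codes achieving $(k,D,\Delta)$. For the rest of this section, $A,B,E,X,Y,Z$ denote whole blocks. The symbols $\simeq,\lesssim,\gtrsim$ denote relations that hold up to $o(n)$.

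The vector $W$ is uniform, and $(A,B,E,M)$ is independent of $(W,X,Y,Z)$. Given all these variables, the $\Pi_l$ are independent, and $\Pi_l$ is uniform among the permutations that map $M_l$ to $W_l$.

For $\omega\subseteq[L]$, write $M_\omega=(M_l)_{l\in\omega}$, and define $W_\omega$ likewise. Expressions such as $P(M_\omega|E)$ and $P(Z|W_\omega)$ denote the conditional probability mass functions for the *fixed* set $\omega$, evaluated at the random variables. They keep this meaning when a random set is substituted for $\omega$.

### The Pipes That Matter to Eve

Define

$$F_\omega=\log\frac{P(M_\omega|E)\,P(Z|W_\omega)}{P(Z)} .$$

We have $P(Z|E,\Pi)=\sum_\mu P(\mu|E)\,P(Z|W=\Pi(\mu))$. Condition on $(M,E,W,Z)$, and consider a $\mu$ that agrees with $M$ exactly on $\omega$. Then $\Pi(\mu)$ is uniform among the vectors that agree with $W$ exactly on $\omega$. These form a fraction $\prod_{l\notin\omega}(1-1/N_l)\ge2^{-L}$ of the vectors that agree with $W$ on $\omega$. So the conditional mean of $P(Z|W=\Pi(\mu))$ is at most $2^LP(Z|W_\omega)$.

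The total weight $P(\mu|E)$ of such $\mu$ is at most $P(M_\omega|E)$. Summing over $\omega$ and using Jensen's inequality,

$$I(Z;E\Pi)\le\mathbb E\max_\omega F_\omega+2L .\tag{11}$$

The maximizing set depends on Eve's noise, so it cannot be used in an auxiliary variable. We remove this dependence. Let $\sigma=(A,M)$ and $\chi=(W,X)$, which are independent. Let $\Omega=\Omega(\sigma,\chi)$ be a set that maximizes $\mathbb E[F_\omega|\sigma,\chi]$.

Given $(\sigma,\chi)$, the $n+m$ symbols of $(E,Z)$ are independent. Changing one symbol of $E$ changes each of $\log P(M_\omega,E)$ and $\log P(E)$ by at most $\kappa$. The same holds for one symbol of $Z$ and the terms $\log P(Z|W_\omega)$ and $\log P(Z)$. By the bounded differences inequality [14], $F_\omega-\mathbb E[F_\omega|\sigma,\chi]$ is sub-Gaussian with variance parameter $(n+m)\kappa^2$. The maximum of these $2^L$ variables therefore has mean at most $\kappa\sqrt{2(n+m)L}=o(n)$.

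Define

$$h_O=-\mathbb E\log P(M_\Omega|O)\quad(O=A,B,E),\qquad i_O=\mathbb E\log\frac{P(O|W_\Omega)}{P(O)}\quad(O=Y,Z).$$

Since $\mathbb EF_\Omega=i_Z-h_E$, inequality (11) becomes

$$I(Z;E\Pi)\lesssim i_Z-h_E.\tag{12}$$

### Two Lower Bounds

Let $\rho_\omega=P(M_\omega|A)P(Z|W_\omega)/P(Z|A,\Pi)$. Given $(A,\Pi)$, the probability that $(M_\omega,Z)=(\mu,o)$ is at most $P(o|A,\Pi)$. Hence

$$\mathbb E[\rho_\omega|A,\Pi]\le\sum_\mu P(M_\omega=\mu|A)\sum_oP(o|W_\omega=\Pi(\mu))=1 .$$

It follows that $\mathbb E\log\rho_\Omega\le\log\sum_\omega\mathbb E\rho_\omega\le L$. The same argument applies to $(B,Y)$ in place of $(A,Z)$. Thus

$$I(Z;A\Pi)\gtrsim i_Z-h_A,\qquad I(Y;B\Pi)\gtrsim i_Y-h_B.\tag{13}$$

### Auxiliary Variables

Each side uses the state of the other side as a time-sharing variable:

$$U=(\chi,\Omega,M_\Omega),\quad V=(\chi,\Omega,M),\qquad Q=(\sigma,\Omega,W_\Omega),\quad T=(\sigma,\Omega,W).$$

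These satisfy the hypotheses of Lemma 1(c). The distortion obtained from $(M,B)$ is at most $D+o(1)$, since $\Pr\{\hat M\ne M\}\to0$.

Let $O\in\{A,B,E\}$. Since $\chi$ is independent of $(O,M)$,

$$P(M_\omega|O,\chi,\Omega=\omega)\le\frac{P(M_\omega|O)}{P(\Omega=\omega|O,\chi)} .$$

Together with the nonnegativity of divergence, this gives $0\le h_O-H(M_\Omega|O,\chi,\Omega)\le L$.

Let $O\in\{Y,Z\}$. Since $\sigma$ is independent of $(O,W)$,

$$P(O|\sigma,W_\omega,\Omega=\omega)\le\frac{P(O|W_\omega)}{P(\Omega=\omega|\sigma,W_\omega)} .$$

By Jensen's inequality, it follows that

$$0\le I(Q;O)-i_O\le\log\sum_\omega\mathbb E\,\frac{\mathbf 1\{\Omega=\omega\}}{P(\Omega=\omega|\sigma,W_\omega)}\le L .$$

Using also $H(\Omega)\le L$, we obtain

$$
\begin{aligned}
nx&:=I(U;A|B)\simeq h_B-h_A, & nq&:=I(Q;Y)\simeq i_Y,\\
n\lambda&:=I(U;A|E)\simeq h_E-h_A, & nt&:=I(T;Y)\simeq I(W;Y),\\
nr&:=I(V;A|B)\simeq H(M|B)-H(M|A),
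\end{aligned}
$$

and

$$ns:=I(T;Y|Q)-I(T;Z|Q)\simeq nt-i_Y-I(W;Z)+i_Z .$$

### Reliability at Bob

By Fano's inequality, $H(M|YB\Pi)=o(n)$. Therefore

$$I(Y;B\Pi)=I(W;Y)-I(M;Y|B\Pi)\simeq nt-H(M|B).$$

The left side is nonnegative and satisfies (13), so

$$0\le H(M|A)\lesssim nt-nr-[i_Y-h_B]_+ .\tag{14}$$

In particular, $r\le t+o(1)$.

### Equivocation Rate at Eve

The leakage of the code is

$$n\ell:=I(A;Z|E\Pi)=I(Z;A\Pi)-I(Z;E\Pi).$$

By (12) and (13), $n\ell\gtrsim h_E-h_A\simeq n\lambda$.

We also have $I(Z;A\Pi)\ge I(W;Z)-H(M|A)$. Combining this with (12) and (14),

$$
\begin{aligned}
n\ell&\gtrsim I(W;Z)-nt+nr+[i_Y-h_B]_+-i_Z+h_E\\
&\simeq n(\lambda+r-s)-\min\{i_Y-h_A,\ h_B-h_A\}\\
&\gtrsim n\big(\lambda+r-s-\min\{q,x\}\big),
\end{aligned}
$$

where the last step uses $h_A\ge0$.

### End of Proof

Pass to a subsequence along which $x,\lambda,r,q,s,t,\ell$ converge, and put $x_0=\min\{q,x\}$. In the limit,

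$$r\le t,\qquad \ell\ge\lambda+[r-x_0-s]_+ .$$

By Lemma 1, $\mathcal C(k)$ contains $(q,s,t)$, and $\mathcal S(D)$ contains $(x,r-x,\lambda)$ and $(0,r,0)$. By convexity, $\mathcal S(D)$ contains $(x_0,r-x_0,\lambda')$ for some $\lambda'\le\lambda$. Pairing gives $\Lambda(k,D)\le\ell$, and hence $\Delta\le\Delta_{\rm dig}(k,D)$. ∎

## V. Proof of Theorem 2 (Price of Separation)

Take $r,y,z,\ell$ from Lemma 2. Put $R=R(D)\le r$ and $u=y-\ell$. An optimal Wyner–Ziv variable, with $U$ constant, gives one more source point, $\mathbf a_R=(0,R,0)$. Also,

$$c\,\mathbf b_E=\big(c[r-y]_+,\ cu,\ cr\big)\in\mathcal C(ck).$$

### Equivocation Rate at Eve

By (5), inequality (3) follows from $\Lambda(ck,D)\le\ell+R/(4c)$. We distinguish three cases.

If $u\le0$, pairing $\mathbf a_Y$ with $\mathbf b_A$ gives $\Lambda(ck,D)\le y\le\ell$.

If $u>0$ and $\max\{y,cu\}\ge R$, pairing $\mathbf a_R$ with $c\,\mathbf b_E$ gives $\Lambda(ck,D)\le[R-cu]_+\le\ell$.

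In the remaining case, $u>0$, $cu<R$ and $y<R\le r$. Put

$$\alpha=\max\Big\{\frac{cu}{R},\ 1-\frac{c(r-y)}{r}\Big\}\in(0,1),$$

and consider

$$\alpha\,\mathbf a_R+(1-\alpha)\,\mathbf a_Y=\big((1-\alpha)r,\ \alpha R,\ (1-\alpha)y\big).$$

Thus a fraction $\alpha$ of the source is compressed optimally and sent privately. For the rest, the common layer carries the description that Bob received under the joint code.

By the choice of $\alpha$, the common rate is at most $c(r-y)$, and $\alpha R\ge cu$. The total rate is at most $r$. Pairing with $c\,\mathbf b_E$ therefore gives

$$\Lambda(ck,D)-\ell\le(1-\alpha)y+\alpha R-cu-\ell=\alpha(R-y)-(c-1)u.\tag{15}$$

If $\alpha=cu/R$, the right side of (15) equals $u-\alpha y$. Since $y\ge u$, this is at most $(1-\alpha)u=\alpha(1-\alpha)R/c$.

Otherwise, $R-y\le R(1-y/r)=(1-\alpha)R/c$. The right side of (15) is then again at most $\alpha(1-\alpha)R/c$.

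Since $\alpha(1-\alpha)\le1/4$, this proves (3).

### Total Information at Eve

Pairing $\mathbf a_0$ with $\mathbf b_B$ gives $\Lambda(k,D)\le z$. By (6), $\Gamma_{\rm dig}\le I(A;E)+z\le2\Gamma^*$, which is (4). Sharpness of (3) and (4) is shown in Propositions 2 and 3. ∎

## VI. Application Examples and Discussion

In all examples, Bob has no side information, $D=0$, and $\mathcal X=\mathcal A$. The joint code is uncoded transmission, $X=A$, with $k=1$.

### A. Erasures

Let $A$ be a uniform bit, let $d$ be the Hamming distortion, and let $Y=X$. For $\zeta\in(0,1)$, let $Z$ be $X$ erased with probability $\zeta$, and let $E$ be $A$ erased with probability $1-\zeta$. Both alternatives in (H) hold, and $R(0)=1$.

**Proposition 1.** *$\Delta^*(1,0)\ge\zeta(1-\zeta)$, while $\Delta_{\rm dig}(c,0)\le\zeta(c-1)$ for $c\ge1$.*

*Proof.* Uncoded transmission hides a bit when both of Eve's observations of it are erased. This gives the first claim.

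In (2), put $h=H(A|U)$. Zero distortion makes $A$ a function of $V$, so $I(V;A|U)=h$. Also $H(A|UE)=(1-\zeta)h$, and

$$I(T;Y|Q)-I(T;Z|Q)=\zeta I(T;X|Q)\le\zeta\big(1-I(Q;X)\big).$$

Since $cI(Q;X)\ge1-h$, we get $\Delta\le(1-\zeta)h-h+\zeta(c-1+h)=\zeta(c-1)$. ∎

For $1\le c<2$, the choice $\zeta=1-c/2$ gives a loss of $(2-c)^2/4$, so (8) holds with equality. For $c=1$, we get $\Delta_{\rm dig}=0$ and $\Delta^*=1/4$, so (3) and (7) hold with equality too.

**Remark 2.** Take $\zeta=1/2$ and $k=1$. Split the source into $L=n/b$ pipes of $b$ bits, and send each relabelled pipe uncoded. If a pipe has $n_1$ erased symbols in $E$ and $n_2$ unerased symbols in $Z$, its equivocation is at least $[n_1-n_2]_+$. For each fixed $b$, this has positive mean, whereas $\Delta_{\rm dig}=0$. Hence Theorem 1 fails if $L$ may be any fixed positive fraction of $n$.

### B. Eve Knows a Table and Bob Wants an Entry

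Let $2\le K\le N$ and $A=(G,J)$. The table $G=(G_1,\dots,G_K)$ is uniform on $[N]^K$, and the index $J$ is independent and uniform on $[K]$. Let $E=G$. The distortion is $0$ if the entry $G_J$ is reproduced correctly, and $1$ otherwise. On input $(g,j)$, the channel outputs $Y=g_j$ and $Z=g$. Then $R(0)=C=\log N$. Put $\alpha=\log K/\log N$.

**Proposition 2.** *$\Delta^*(1,0)=\alpha\log N$, while for $c\ge1$,*

$$\Delta_{\rm dig}(c,0)\le c\alpha^2\log N+\log(2+c\log N).$$

*Proof.* Uncoded transmission gives $Z=E$, and so achieves $H(A|E)=\log K$.

In (2), put $h=H(G_J|U)$. Zero distortion gives $I(V;A|U)\ge h$. Also $I(U;G)\le c\log N$, and

$$I(T;Y|Q)-I(T;Z|Q)\le H(Y|Z)\le\log K.$$

Let $f_u(v)=\Pr\{G_J=v|U=u\}^\alpha$ and $\Sigma=\sum_if_U(G_i)$. Using $f_U(G_j)/\Sigma$ as a coding distribution for $J$, we get

$$H(A|UE)=H(J|UG)\le\alpha h+\log\mathbb E\Sigma .$$

By concavity, $\frac1N\sum_vf_u(v)\le N^{-\alpha}=1/K$. Since $2^a\le1+a$ on $[0,1]$, the mean of $2^\Sigma$ under the product law $P_U\times P_G$ is at most $(1+1/K)^K<4$. The Donsker–Varadhan inequality then gives $\mathbb E\Sigma\le I(U;G)+2$. Therefore

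$$\Delta\le\alpha h-[h-c\log K]_++\log(2+c\log N).$$

The right side is largest at $h=c\log K$. ∎

Take $K=\lfloor N^{1/(2c)}\rfloor$ and let $N\to\infty$. Then $\big(\Delta^*(1,0)-\Delta_{\rm dig}(c,0)\big)/R(0)\to1/(4c)$. So (3) is sharp for each $c$, and no fixed bandwidth factor compensates for separation in all systems.

### C. Eve Knows an Entry and Bob Wants the Table

Keep the same source and exchange the roles. Now $E=G_J$, Bob must reproduce $G$, and the channel outputs $Y=g$ and $Z=g_j$.

**Proposition 3.** *$\Gamma^*(1,0)=\log N$, while $\Gamma_{\rm dig}(1,0)\ge\log N+(1-1/K)\log(N/K)$.*

*Proof.* Uncoded transmission again gives $Z=E$, so $\Gamma^*=I(A;E)=\log N$.

In (2), $G$ is a function of $V$, and $I(V;A)\le C=H(G)$. Hence $I(V;A)=K\log N$ and $I(V;A|G)=0$. It follows that $J$ is independent of $(U,G)$. With $x=I(U;A)=I(U;G)$,

$$I(U;E)\le I(U;G_J|J)=\frac1K\sum_iI(U;G_i)\le\frac xK .$$

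At most $KN^{K-1}$ tables contain a given entry. So the secret rate is at most $H(Y|Z)\le K\log N-\log(N/K)$. For optimal variables in (2), this gives

$$\Lambda(1,0)\ge\big(1-\tfrac1K\big)x+\big[\log\tfrac NK-x\big]_+\ge\big(1-\tfrac1K\big)\log\tfrac NK .\qquad∎$$

Letting $N\to\infty$ and then $K\to\infty$ shows that (4) is sharp. Thus (7) and (8) both fail without (H).

### D. Discussion

The binary counterexample of [1] is close to the worst case. Its loss is $0.258-0.056=0.202$ bit, against a maximum of $0.25$. Its ratio $\Gamma_{\rm dig}/\Gamma^*$ is about $1.27$, against a maximum of $4/3$.

The results also exclude points allowed by the outer bound of [1, Theorem 2]. Let $A=(A',A'')$ be two uniform bits, to be sent losslessly with $k=1$. Let $E=A'$ and $Y=X$, and let $Z$ be the whole of $X$ erased with probability $1/2$. That outer bound allows $\Delta=1$, by taking $U=A'$, $V=A$, $Q$ constant and $T=X$ uniform. The argument of Proposition 1 gives

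$$\Delta_{\rm dig}\le\max_h\big(\min\{1,h\}-h/2\big)=1/2 .$$

Hence (7) gives $\Delta^*\le7/8$.

The exact region $\mathcal R^*$ is not determined here. Theorems 1 and 2 show that any gain over (2) requires a code outside Definition 2, and that no such code, whatever its blocklength, gains more than $R(D)/4$.

## References

[1] J. Villard, P. Piantanida, and S. Shamai (Shitz), "Secure lossy source-channel wiretapping with side information at the receiving terminals," in *Proc. IEEE ISIT*, 2011. arXiv:1105.4555.

[2] J. Villard, P. Piantanida, and S. Shamai (Shitz), "Secure transmission of sources over noisy channels with side information at the receivers," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014. arXiv:1201.2315.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

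[5] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[6] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013. arXiv:1105.1658.

[7] N. Merhav, "Shannon's secrecy system with informed receivers and its application to systematic coding for wiretapped channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[8] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[9] Y. Chen, H. Boche, and M. Geitz, "Hierarchical joint source-channel coding with constrained information leakage," arXiv:2604.21673, 2026.

[10] D. Kozlov, M. Mirmohseni, and R. Tafazolli, "Secure joint source-channel coding of multimodal semantic sources," arXiv:2605.14334, 2026.

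[11] C. Tian, S. Diggavi, and S. Shamai (Shitz), "Approximate characterizations for the Gaussian source broadcast distortion region," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[12] C. Tian, J. Chen, S. Diggavi, and S. Shamai (Shitz), "Optimality and approximate optimality of source-channel separation in networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
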